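# Hidden Order After Bulk-Preserving Training: A Sharp √3 Threshold for the Linearized TAP Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights of a neural network (NN) define a layered Ising model, whose melting temperature has been estimated from the first instability of the linearized Thouless-Anderson-Palmer (TAP) equations. We ask when this estimate is the true transition temperature. We consider NNs of fixed depth with $N\to\infty$ neurons in layers of proportional widths, and Gaussian initial weights with glass temperature $T_g$. Training may add any update of bounded operator norm and squared Frobenius norm $o(N)$, depending arbitrarily on the initial weights. First, we prove that the TAP variational formula gives the free energy of every such network at all $T\ge T_g$. We then compare the melting temperature $T_c$ with the temperature $T_s$ of the linear instability, where both are floored at $T_g$ and instabilities removable by deleting $o(N)$ neurons are discounted. We prove that $T_s\le T_c\le\max(T_s,\sqrt3\,T_g)$. The estimate is therefore exact once it reaches $\sqrt3\,T_g$, and the transition then has no latent heat. The bound is optimal. Every pair of ratios $1\le T_s/T_g<T_c/T_g<\sqrt3$ occurs, with a first-order transition, in a suitable six-layer network that learns one binary pattern by gradient flow on an associative-memory loss.

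## 1 Introduction

Statistical mechanics has long been used to describe what a neural network (NN) has stored in its weights [1, 2]. Barney, Winer, and Galitski [3] recently applied it to the course of training. They treat each neuron of a feed-forward NN as an Ising spin and each weight as a bond, so that a randomly initialized NN is a multi-layer Sherrington-Kirkpatrick (SK) model with a glass temperature $T_g$. In their experiments, training leaves the bulk of the bond spectrum in place, pushes out a few eigenvalues, and produces a hidden order that melts above $T_g$. They locate the melting temperature by linearizing the Thouless-Anderson-Palmer (TAP) equations [4, 5] about the paramagnet.

This procedure rests on two assumptions. The first is that the TAP free energy, which is derived for independent bonds, remains correct after an update computed from those same bonds. The second is that the paramagnet is the equilibrium state for as long as it is linearly stable.

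Earlier work does not settle either point. For untrained layered models, the annealed region [6], high-temperature TAP equations [7], and the free energy at all temperatures [8, 9] have been treated rigorously. Trained Boltzmann machines have been modelled as a low-rank signal plus *independent* noise, with the boundary of the paramagnet found by replica theory and linear stability [10, 11]. For one species of spins, Belius proved a TAP upper bound in the presence of a spike fixed in advance [12], and Chen, Panchenko, and Subag computed a generalized TAP correction uniformly in the magnetization [13]. TAP formulas are also known for spherical spins with several species [14] or general two-spin interactions [15]. There are reasons for caution as well. The TAP functional of the SK model can fail to be concave above $T_g$ [16], and correlated bonds give a first-order transition in the TAP analysis of the Wishart planted ensemble [17].

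This paper examines both assumptions for wide NNs of fixed depth. We allow every update of bounded operator norm and squared Frobenius norm $o(N)$, where $N$ is the number of neurons, however it was obtained from the Gaussian initial weights. We prove that the first assumption always holds for $T\ge T_g$.

The second assumption holds for $T\ge\sqrt3\,T_g$, whatever the architecture, data, and optimizer, and the constant $\sqrt3$ cannot be lowered. Table 1 summarizes the comparison between the melting temperature $T_c$ and the temperature $T_s$ of the linear instability. Above the threshold we also show that a single gapped, delocalized unstable mode is the hidden order parameter, and we compute its amplitude.

| Linear instability | True melting temperature | Transition |
|---|---|---|
| $T_s\ge\sqrt3\,T_g$ | $T_c=T_s$ | no latent heat |
| $T_g\le T_s<\sqrt3\,T_g$ | $T_s\le T_c\le\sqrt3\,T_g$; every interior value occurs in some architecture | can be first order |

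*Table 1: What the linearized TAP equations determine after bulk-preserving training. The temperatures $T_c$ and $T_s$ are defined in Section 3.*

In Section 2 we set up the model and prove the TAP formula. In Section 3 we derive the threshold and describe the order above it. In Section 4 we construct trained networks that order while linearly stable. Section 5 collects conclusions and open questions.

## 2 The free energy of the trained network

An *architecture* consists of a depth $L\ge1$, positive rationals $\alpha_0,\dots,\alpha_L$ with sum one, and positive constants $C_1,\dots,C_L$. Layer $k$ has $N_k=\alpha_kN$ neurons, and $x^{(k)}$ denotes the part of a vector $x\in\mathbb R^N$ in that layer. The initial bond matrix $G$ is symmetric and connects only adjacent layers. Its block $G^{(k)}$ between layers $k-1$ and $k$ has independent $\mathcal N(0,C_k/N_{k-1})$ entries.

Let $S_{ij}=\mathbb EG_{ij}^2$, so that $S_{ij}\le\bar s/N$ for a constant $\bar s$. The diagonal matrix $D$ of row sums of $S$ takes the value $d_k=C_k+C_{k+1}\alpha_{k+1}/\alpha_k$ on layer $k$, where terms involving absent layers are omitted. We define
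$$T_g^2=\|S\|. \tag{1}$$
This is the largest eigenvalue of the $(L+1)\times(L+1)$ tridiagonal matrix with zero diagonal and off-diagonal entries $C_k\sqrt{\alpha_k/\alpha_{k-1}}$. Thus $T_g$ is the glass temperature computed in Ref. [3]. For equal widths and $C_k=C$ we have $T_g^2=2C\cos\frac{\pi}{L+2}$.

A trained network is a sequence of symmetric matrices $J=G+\Delta$, indexed by $N$. We call it *bulk-preserving* if
$$\|\Delta\|=O(1),\qquad \|\Delta\|_F^2=o(N). \tag{2}$$
This includes every update of bounded norm and rank $o(N)$. Except in Theorem 5, $\Delta$ need not respect the layered structure. A further layer of bounded size, such as a classifier's output, changes $\log Z$ below by $O(\sqrt N)$ if its weight matrix has bounded norm, so we omit it.

For each architecture, our results hold on one event of probability one, simultaneously for all bulk-preserving sequences. We use the Borel-Cantelli lemma and standard concentration inequalities [18] without further comment. In particular, $\|G\|\le R$ for a constant $R$ outside an event of exponentially small probability. Constants $K,c>0$ may change between lines.

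### 2.1 The Thouless-Anderson-Palmer formula

At inverse temperature $\beta=1/T$ the partition function is $Z=\sum_{\sigma\in\{\pm1\}^N}\exp(\frac\beta2\sigma^TJ\sigma)$, and $\langle\cdot\rangle$ is the Gibbs average. Let
$$\mathcal I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)=\sum_{n\ge1}\frac{x^{2n}}{2n(2n-1)}.$$
For $m\in[-1,1]^N$ the TAP functional is
$$\Phi(m)=\tfrac\beta2m^TJm+h(m)+\Omega(m), \tag{3}$$
$$h(m)=\sum_i\big(\log2-\mathcal I(m_i)\big),\qquad \Omega(m)=\tfrac{\beta^2}4\sum_{ij}S_{ij}(1-m_i^2)(1-m_j^2).$$

The Onsager term of Ref. [3] has $J_{ij}^2$ in place of $S_{ij}$. The difference is negligible, because
$$\sup_{v,w\in[-1,1]^N}\Big|\sum_{ij}(J_{ij}^2-S_{ij})v_iw_j\Big|=o(N). \tag{4}$$
Indeed, $\sum|J_{ij}^2-G_{ij}^2|\le\|\Delta\|_F(2\|G\|_F+\|\Delta\|_F)=o(N)$. With $G$ in place of $J$, the supremum is attained at one of $4^N$ pairs of vertices. By Bernstein's inequality each pair gives more than $N^{2/3}$ with probability at most $2e^{-cN^{4/3}}$.

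**Theorem 1.** *Almost surely, for every bulk-preserving network and every $T\ge T_g$,*
$$\log Z=\max_{m\in[-1,1]^N}\Phi(m)+o(N). \tag{5}$$

Since $\Delta$ depends on $G$, we cannot average over $G$ with $\Delta$ held fixed. We instead reduce Eq. (5) to two estimates involving only $G$. The idea of suppressing correlations until a bound holds for all magnetizations at once comes from the many-replica method of Refs. [13, 14, 19].

For a law $\nu$ on $\{\pm1\}^N$ with mean $m_\nu$, covariance $\Sigma_\nu$, and entropy $\mathrm{Ent}(\nu)$, put
$$\mathcal F(\nu)=\tfrac\beta2\operatorname{tr}(G\Sigma_\nu)+\mathrm{Ent}(\nu).$$
Write KL for relative entropy and $\pi_J$ for the Gibbs measure. Then
$$\log Z=\tfrac\beta2m_\nu^TJm_\nu+\tfrac\beta2\operatorname{tr}(\Delta\Sigma_\nu)+\mathcal F(\nu)+\mathrm{KL}(\nu\|\pi_J). \tag{6}$$
For fixed $\epsilon\in(0,1)$ we call $\nu$ *$\epsilon$-regular* if $\|\Sigma_\nu\|_F^2\le3N/\epsilon$. For such laws, Eq. (2) gives $\operatorname{tr}(\Delta\Sigma_\nu)=o(N)$.

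Regular laws are supplied by the known pinning argument [20, 21], which was applied to mean-field free energies in Ref. [22]. We need it in the following form:
$$\text{for every law }\pi\text{ there is an }\epsilon\text{-regular }\nu\text{ with }\mathrm{KL}(\nu\|\pi)\le3\epsilon N. \tag{7}$$
To prove this, draw $\sigma$ from $\pi$ and reveal its spins at independent uniform sites. Let $\Sigma$ be the current conditional covariance. Revealing $\sigma_j$ lowers the expected variance of $\sigma_i$ by $\Sigma_{ij}^2/\Sigma_{jj}\ge\Sigma_{ij}^2$, read as zero if $\Sigma_{jj}=0$. Each step therefore lowers $\mathbb E\operatorname{tr}\Sigma$ by at least $\mathbb E\|\Sigma\|_F^2/N$. As $\operatorname{tr}\Sigma\le N$, we have $\mathbb E\|\Sigma\|_F^2\le N/\epsilon$ after some number $t<\lceil\epsilon N\rceil$ of steps. The expected relative entropy of the conditional law is at most $t\log2\le\epsilon N$. Markov's inequality, applied to both quantities, gives Eq. (7).

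We will also use the entropy inequality $\mathbb E_\nu F-\mathrm{KL}(\nu\|\pi)\le\log\mathbb E_\pi e^F$. Let $\Gamma$ be the grid of points with all coordinates in $\{j/N:j\in\mathbb Z,\ |j|<N\}$. It has at most $(2N)^N$ points, and every point of the cube is within $1/N$ of $\Gamma$ in the supremum norm. Let $p_a$ be the product law with mean $a$.

### 2.2 The upper bound

We show that for fixed $\beta$ and $\epsilon$, almost surely,
$$\mathcal F(\nu)\le h(m_\nu)+\Omega(m_\nu)+o(N)\quad\text{uniformly over }\epsilon\text{-regular }\nu. \tag{8}$$

Take $r=\lceil\sqrt N\rceil$ replicas. For $a\in\Gamma$ set $X=\sum_{\ell=1}^r(\sigma^\ell-a)(\sigma^\ell-a)^T$ and
$$Y_a=\mathbb E_{p_a^{\otimes r}}\exp\Big(\tfrac\beta2\operatorname{tr}(GX)-\tfrac{\beta^2}4\sum_{ij}S_{ij}X_{ij}^2\Big).$$
The disorder average of $Y_a$ is one. With probability at least $1-2^{-N}$, we therefore have $\log Y_a\le N\log(4N)$ for all $a\in\Gamma$.

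On this event let $\nu$ be any $\epsilon$-regular law, with mean $m$ and covariance $\Sigma$. Let $a$ be a nearest grid point to $m$, and put $x=\sigma-a$ and $V=\mathbb E_\nu xx^T=\Sigma+(m-a)(m-a)^T$. The entropy inequality for $\nu^{\otimes r}$, divided by $r$, reads
$$\tfrac\beta2\operatorname{tr}(GV)-\mathrm{KL}(\nu\|p_a)\le\tfrac{\beta^2}4\sum_{ij}S_{ij}\big[\mathbb E_\nu x_i^2x_j^2+(r-1)V_{ij}^2\big]+\frac{N\log(4N)}r. \tag{9}$$

Since $\|m-a\|^2\le1/N$, we have $\operatorname{tr}(GV)=\operatorname{tr}(G\Sigma)+o(1)$ and $r\sum S_{ij}V_{ij}^2=O(\sqrt N)$. The identity $x_i^2=1+a_i^2-2a_i\sigma_i$ gives
$$\mathbb E_\nu x_i^2x_j^2=V_{ii}V_{jj}+4a_ia_j\Sigma_{ij}.$$
Here $V_{ii}=1-m_i^2+O(N^{-2})$ and $\sum S_{ij}|\Sigma_{ij}|\le\bar s\|\Sigma\|_F=O(\sqrt N)$. The right side of Eq. (9) is thus $\Omega(m)+o(N)$.

Finally, $\mathrm{KL}(\nu\|p_a)=h(m)-\mathrm{Ent}(\nu)+\mathrm{KL}(p_m\|p_a)$, and $\mathrm{KL}(p_m\|p_a)\le\sum_i(m_i-a_i)^2/(1-a_i^2)\le1$. This proves Eq. (8).

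### 2.3 The lower bound

Now fix $T>T_g$. We show that there is a constant $K$, independent of $\epsilon$, with the following property. Almost surely, for large $N$, every $a\in\Gamma$ has an $\epsilon$-regular law $\nu$ with
$$\|m_\nu-a\|^2\le K\sqrt\epsilon\,N,\qquad \mathcal F(\nu)\ge h(a)+\Omega(a)-K\sqrt\epsilon\,N. \tag{10}$$

We first find such a law with positive probability for a fixed $a$, by a second moment computation. Write $x=\sigma-a$. Let $E$ be the set of configurations satisfying
$$|\log p_a(\sigma)+h(a)|\le N^{2/3},\qquad \big|\|x^{(k)}\|^2-(N_k-\|a^{(k)}\|^2)\big|\le N^{2/3}\ \text{ for all }k.$$
Under $p_a$ the quantities inside the absolute values are centered with variance $O(N)$, uniformly in $a$. Hence $p_a(E)\ge1/2$ for large $N$. Define
$$\omega(\sigma)=\mathbf 1_E\,p_a(\sigma)\exp\Big(\tfrac\beta2x^TGx-\tfrac{\beta^2}4\sum_{ij}S_{ij}x_i^2x_j^2\Big),\qquad W=\sum_\sigma\omega(\sigma),\qquad\pi=\omega/W.$$
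Then $\mathbb EW=p_a(E)\ge1/2$. Because $S_{ij}$ depends only on the layers of $i$ and $j$,
$$\log\omega(\sigma)=\tfrac\beta2x^TGx-h(a)-\Omega(a)+O(N^{2/3})\quad\text{on }E. \tag{11}$$

For two configurations let $y_i=x_ix_i'$, $R_k=x^{(k)}\cdot x'^{(k)}/\sqrt{N_k}$, and $U=\sum_kR_k^2$. The quantity $U$ is the squared norm of the projection of $y$ onto vectors constant on layers, so $y^TSy\le T_g^2U$. Choose $c>0$ with $\beta^2T_g^2+2c<1$. Gaussian integration gives
$$\mathbb E\big[W^2\,\mathbb E_{\pi\otimes\pi}e^{cU}\big]=\mathbb E_{p_a\otimes p_a}\mathbf 1_{E\times E}\,e^{\frac{\beta^2}2y^TSy+cU}\le\mathbb E_{p_a\otimes p_a}\mathbf 1_{\sigma'\in E}\,e^{\frac12(\beta^2T_g^2+2c)U}. \tag{12}$$

Given $\sigma'\in E$, the $R_k$ are independent. Since $\|x'^{(k)}\|^2\le N_k+N^{2/3}$, Hoeffding's lemma gives $\mathbb Ee^{tR_k}\le e^{(1+o(1))t^2/2}$. Averaging over a Gaussian $t$ yields $\mathbb Ee^{sR_k^2/2}\le(1-s-o(1))^{-1/2}$ for $0<s<1$. Thus Eq. (12) is bounded uniformly in $a$ and $N$, and so is $\mathbb EW^2$.

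The Paley-Zygmund inequality now bounds $\mathbb P(W\ge1/4)$ below by a positive constant. We apply Markov's inequality to Eq. (12) with a large enough threshold. It follows that, with probability at least some $p_0>0$ independent of $a$ and $N$,
$$W\ge\tfrac14,\qquad\mathbb E_{\pi\otimes\pi}e^{cU}\le K,\qquad\|G\|\le R.$$

On this event take $\nu$ from Eq. (7), and let $b=m_\nu-a$. Cauchy-Schwarz gives $U\ge(x\cdot x')^2/N$. By Jensen's inequality and the entropy inequality,
$$c\|b\|^4/N\le c\,\mathbb E_{\nu\otimes\nu}U\le6\epsilon N+\log K.$$
This is the first half of Eq. (10). The law $\nu$ is supported on $E$, so averaging Eq. (11) gives
$$\mathcal F(\nu)=h(a)+\Omega(a)-\tfrac\beta2b^TGb+\log W-\mathrm{KL}(\nu\|\pi)+O(N^{2/3}).$$
This implies the second half.

It remains to raise the probability. Let $f_a(G)$ be the maximum of $\mathcal F(\nu)$ over $\epsilon$-regular laws with $\|m_\nu-a\|^2\le K\sqrt\epsilon N$. This set of laws is deterministic, compact, and contains $p_a$. For each of them, $\mathcal F(\nu)$ is an affine function of the standard normal variables $G_{ij}/\sqrt{S_{ij}}$, with squared gradient
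$$\beta^2\sum_{i<j}S_{ij}(\Sigma_\nu)_{ij}^2\le3\beta^2\bar s/\epsilon.$$
The Lipschitz constant of $f_a$ is therefore bounded in $N$, and
$$\mathbb P\big(|f_a-\mathbb Ef_a|>N^{2/3}\big)\le2e^{-c_\epsilon N^{4/3}}.$$
This probability is eventually less than $p_0$, so $\mathbb Ef_a\ge h(a)+\Omega(a)-K\sqrt\epsilon N-N^{2/3}$. A union bound over $\Gamma$ proves Eq. (10), with a larger $K$.

We can now complete the proof of Theorem 1. Work on the event where Eqs. (8) and (10) hold for all rational $\epsilon\in(0,1)$ and rational $\beta<1/T_g$. This event does not involve $\Delta$. Applying Eq. (7) to $\pi_J$, and then Eqs. (6) and (8), we get
$$\log Z\le\max\Phi+3\epsilon N+o(N).$$
Conversely, take a grid point $a$ nearest to a maximizer of $\Phi$, so that $\Phi(a)=\max\Phi-o(N)$. Inserting the law of Eq. (10) into Eq. (6) and using $\|J\|=O(1)$, we get
$$\log Z\ge\max\Phi-O(\epsilon^{1/4})N-o(N).$$
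Now let $\epsilon\to0$. Both $N^{-1}\log Z$ and $N^{-1}\max\Phi$ are Lipschitz in $\beta\le1/T_g$, uniformly in $N$. Equation (5) therefore extends to every $T\ge T_g$. ∎

## 3 The melting transition

The paramagnetic value of $N^{-1}\log Z$ is $f_0=\Phi(0)/N=\log2+\frac{\beta^2}2\sum_k\alpha_kC_k$. We measure the departure from it by
$$\psi(T)=\limsup_{N\to\infty}N^{-1}\log Z-f_0.$$
This function is continuous, and it is nonnegative for $T\ge T_g$ by Theorem 1. We call the network *ordered* at $T>T_g$ if $\psi(T)>0$. The melting temperature $T_c$ is the supremum of such temperatures, and we set $T_c=T_g$ if there are none.

This order is due to training. The partition function $Z_0$ of the untrained network has mean $e^{Nf_0}$, so $\log Z_0\le Nf_0+o(N)$ almost surely. Jensen's inequality gives $\log(Z/Z_0)\le\frac\beta2\langle\sigma^T\Delta\sigma\rangle$. In an ordered network the update thus carries an extensive energy, although only $o(N)$ of its eigenvalues exceed any fixed size.

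### 3.1 The linearized criterion

The matrix of the linearized TAP equations, called $I_N-M$ in Ref. [3], is
$$A=I_N-\beta J+\beta^2\operatorname{diag}\Big(\sum_jJ_{ij}^2\Big).$$
Its norm is bounded, since $\sum_jJ_{ij}^2\le\|J\|^2$.

A negative eigenvalue of $A$ need not matter thermodynamically. For example, join two groups of about $\sqrt N$ neurons by additional bonds of equal size $\theta/\sqrt N$. For a large constant $\theta$ this gives $A$ a negative eigenvalue, but it changes $\log Z$ by only $O(\sqrt N)$.

We therefore call the network *stable* at $T$ if one can delete $o(N)$ rows of $A$, and the same columns, so that the least eigenvalue is at least $-o(1)$. Let $T_s$ be the supremum of the temperatures $T>T_g$ at which the network is not stable, with $T_s=T_g$ if there are none.

Delocalized instabilities are unaffected by the deletion. If $\|u\|^2=N$ and $\sum u_i^4=O(N)$, any $o(N)$ coordinates carry only $o(N)$ of the squared norm of $u$. For such modes our criterion is that of Ref. [3].

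We will use stability in the equivalent form
$$\min_{m\in[-1,1]^N}m^TAm\ge-o(N). \tag{13}$$
Stability implies Eq. (13), because setting $o(N)$ coordinates of $m$ to zero changes $m^TAm$ by $o(N)$.

For the converse we use Gaussian rounding as in Ref. [23]. Suppose the minimum is at least $-\epsilon_NN$ with $0<\epsilon_N\to0$. Semidefinite duality, with both problems strictly feasible, gives
$$\max\{-\operatorname{tr}(AX):X\succeq0,\ X_{ii}\le1\}=\min\{\operatorname{tr}\Lambda:\Lambda\succeq0\text{ diagonal},\ A+\Lambda\succeq0\}.$$
For a feasible $X$ draw $z\sim\mathcal N(0,X)$, and form $z'$ by setting to zero the entries with $|z_i|>t$. Then $\mathbb E\|z-z'\|^2\le3N/t^2$, and hence
$$-\operatorname{tr}(AX)=-\mathbb Ez^TAz\le t^2\epsilon_NN+2\sqrt3\,\|A\|N/t.$$
Taking $t=\epsilon_N^{-1/3}$ produces a feasible $\Lambda$ with $\operatorname{tr}\Lambda\le\eta_NN$, where $\eta_N\to0$. Delete the at most $\sqrt{\eta_N}N$ indices with $\Lambda_{ii}>\sqrt{\eta_N}$. What remains of $A$ has least eigenvalue at least $-\sqrt{\eta_N}$, so the network is stable.

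### 3.2 The critical temperature

**Theorem 2.** *Almost surely, every bulk-preserving network has the following properties.*

*(a) If it is not stable at $T>T_g$, it is ordered at $T$.*

*(b) If it is stable at $T\ge\sqrt3\,T_g$, it is not ordered at $T$.*

*Consequently,*
$$T_s\le T_c\le\max\big(T_s,\sqrt3\,T_g\big). \tag{14}$$
*Moreover, if $T_c\ge\sqrt3\,T_g$ then $\psi(T)=O((T_c-T)^{3/2})$ as $T\uparrow T_c$, so there is no latent heat. If $T_c>\sqrt3\,T_g$, then $\psi(T)=O((T_c-T)^2)$.*

To prove this we use the familiar quartic expansion of the TAP functional, keeping the remainder so that it is valid on the whole cube. Write $m^2$ for the vector $(m_i^2)$. Equations (3) and (4) give, uniformly in $m$,
$$\Phi(m)-\Phi(0)=-\tfrac12m^TAm-\tfrac1{12}Q(m)-\sum_i\rho(m_i)+o(N), \tag{15}$$
where
$$Q(m)=(m^2)^T(I_N-3\beta^2S)\,m^2,\qquad \rho(x)=\mathcal I(x)-\tfrac{x^2}2-\tfrac{x^4}{12}\in\big[\tfrac{x^6}{30},\,x^6\big].$$
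The identity matrix in $Q$ comes from the entropy and opposes order. The other part comes from the Onsager term and favors it. By Eq. (1),
$$Q(m)\ge\gamma\sum_im_i^4,\qquad\gamma=\gamma(T)=1-3T_g^2/T^2. \tag{16}$$

If $T\ge\sqrt3\,T_g$ then $\gamma\ge0$. For a stable network, Eqs. (13), (15), and (16) give $\max\Phi\le\Phi(0)+o(N)$. Part (b) follows from Theorem 1.

If the network is not stable, then along a subsequence there are points $m$ of the cube with $m^TAm\le-cN$. For $0<t<1$, Eq. (15) gives
$$\Phi(tm)-\Phi(0)\ge\big(\tfrac c2t^2-2t^4\big)N-o(N).$$
A small fixed $t$ and Theorem 1 prove part (a).

Finally, suppose $T_c\ge\sqrt3\,T_g$. By continuity $\psi(T_c)=0$, so the network is stable at $T_c$ by (a). Lowering the temperature by a small amount $\tau$ changes $m^TAm$ and $Q(m)$ by at most $K\tau\|m\|^2$. Therefore
$$\psi(T_c-\tau)\le\max_{q\ge0}\Big[K\tau q-\frac{\gamma(T_c)}{12}q^2-\frac{q^3}{30}\Big].$$
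This is $O(\tau^{3/2})$, and it is $O(\tau^2)$ if $\gamma(T_c)>0$. ∎

### 3.3 The nature of the hidden order

Above the threshold, a single unstable mode that is gapped and delocalized serves as the order parameter.

**Theorem 3.** *Almost surely, the following holds for every bulk-preserving network and every $T>\sqrt3\,T_g$. Suppose $A$ has an eigenvector $u$ with $\|u\|^2=N$, whose eigenvalue tends to $-\lambda\in[-1,0)$. Suppose also that $A\succeq\delta>0$ on $u^\perp$, that $\sum_iu_i^6\le K_6N$, and that $Q(u)/N\to\kappa$. Then $\kappa\ge\gamma>0$, and up to terms vanishing as $N\to\infty$,*
$$\frac{\log Z}N-f_0=\frac{3\lambda^2}{4\kappa}+O(\lambda^3),\qquad\Big\langle\Big(\frac{u\cdot\sigma}N\Big)^2\Big\rangle=\frac{3\lambda}\kappa+O(\lambda^{3/2}). \tag{17}$$
*The constants depend only on the architecture and on upper bounds for $\|J\|$, $K_6$, $1/\delta$, and $1/\gamma$.*

In the proof we suppress terms that are $o(N)$. Equation (16) gives $Q(m)\ge\gamma\|m\|^4/N$ for all $m\in\mathbb R^N$, and hence $\kappa\ge\gamma$. Write a maximizer of $\Phi$ as $m=tu+w$ with $w\perp u$. By Eq. (15),
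$$0\le\Phi(m)-\Phi(0)\le\tfrac\lambda2t^2N-\tfrac\delta2\|w\|^2-\tfrac1{12}Q(m). \tag{18}$$
As $Q(m)\ge\gamma t^4N$, this forces $t^2=O(\lambda)$ and $\|w\|^2=O(\lambda^2)N$.

The matrix $I_N-3\beta^2S$ is positive definite, so its quadratic form lies above its tangent at $t^2u^2$. We have $\sum|u_i|^3|w_i|\le\sqrt{K_6N}\|w\|$ and $\|Su^2\|_\infty\le\bar s$. These facts give
$$Q(m)\ge\kappa t^4N-K|t|^3\sqrt N\|w\|-Kt^2\|w\|^2.$$
The term linear in $\|w\|$ is absorbed by $\frac\delta2\|w\|^2$ at a cost $O(t^6)N$. The right side of Eq. (18) is therefore at most $N[\lambda t^2/2-\kappa t^4/12+O(\lambda^3)]$. Maximizing over $t$ gives the upper bound in the first formula.

For the lower bound take $t^2=3\lambda/\kappa$ and $m=tu-z$, where $z$ consists of the entries of $tu$ of modulus greater than one. Then $tu\cdot z=\|z\|^2\le K_6t^6N$. It follows that
$$m^TAm=-\lambda t^2N+O(t^6)N,\qquad Q(m)\le\kappa t^4N+O(t^6)N,\qquad\sum_i\rho(m_i)\le K_6t^6N.$$
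Equation (15) and Theorem 1 now give the first formula. The same argument applies for $0\le\lambda\le2$.

For the second formula, add $\eta uu^T/(\beta N)$ to $J$. The network remains bulk-preserving, and the only effect in Eq. (15) is to replace $\lambda$ by $\lambda+\eta$. The function $N^{-1}\log Z$ is convex in $\eta$, with derivative $\frac12\langle(u\cdot\sigma/N)^2\rangle$ at zero. By the first formula, its difference quotients at $\eta=\pm\lambda^{3/2}$ both equal $3\lambda/(2\kappa)+O(\lambda^{3/2})$. ∎

## 4 Order without an instability

### 4.1 A training program

We now show that Eq. (14) cannot be improved. Fix a pattern $\xi\in\{\pm1\}^N$ independently of $G$, set $e_k=\xi^{(k)}/\sqrt{N_k}$, and choose gains $\theta\in\mathbb R^L$. Starting from $G$, run gradient flow on
$$\mathcal L=\frac12\sum_{k=1}^L\Big(\|J^{(k)T}e_{k-1}-\theta_ke_k\|^2+\|J^{(k)}e_k-\theta_ke_{k-1}\|^2\Big).$$
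This is a two-way version of the delta rule for storing a pattern [24]. It is a consistent linear least-squares problem, so the flow converges to the orthogonal projection of $G$ onto $\{\mathcal L=0\}$. That projection is
$$J_\theta^{(k)}=P_{k-1}G^{(k)}P_k+\theta_ke_{k-1}e_k^T,\qquad P_k=I_{N_k}-e_ke_k^T. \tag{19}$$
The update has bounded norm, and rank at most two in each block. Hence $J_\theta$ is bulk-preserving.

Its free energy can be found exactly. For $T\ge T_g$ we claim that
$$N^{-1}\log Z-f_0\to\max_{\mu\in[-1,1]^{L+1}}\phi(\mu), \tag{20}$$
$$\phi(\mu)=\sum_{k=1}^L\Big\{\beta\theta_k\sqrt{\alpha_{k-1}\alpha_k}\,\mu_{k-1}\mu_k+\tfrac{\beta^2}2\alpha_kC_k\big[(1-\mu_{k-1}^2)(1-\mu_k^2)-1\big]\Big\}-\sum_{k=0}^L\alpha_k\mathcal I(\mu_k).$$
The lower bound is Theorem 1 at $m^{(k)}=\mu_k\xi^{(k)}$.

For the upper bound, sort the configurations into polynomially many classes by their overlaps $\mu_k=\xi^{(k)}\cdot\sigma^{(k)}/N_k$. A class has at most $\exp\sum_kN_k(\log2-\mathcal I(\mu_k))$ members, each with $\|P_k\sigma^{(k)}\|^2=N_k(1-\mu_k^2)$. By Gaussian integration it contributes at most $e^{N(f_0+\phi(\mu))}$ to $\mathbb EZ$. Markov's inequality completes the proof of Eq. (20). Here and below, almost sure statements extend from rational $(\beta,\theta)$ to all values by continuity.

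### 4.2 The spectrum after training

We first show that for $T>T_g$,
$$\liminf_{N\to\infty}\lambda_{\min}(I_N+\beta^2D-\beta G)>0. \tag{21}$$
We use Chevet's Gaussian comparison. For a standard Gaussian matrix $\tilde G$ and independent standard Gaussian vectors $g,g'$, compare $x^T\tilde Gy$ with $\|y\|\,g\cdot x+\|x\|\,g'\cdot y$. Between $(x,y)$ and $(x',y')$, the mean squared increment of the second process exceeds that of the first by
$$(\|x\|\|y\|-\|x'\|\|y'\|)^2+2(\|x\|\|x'\|-x\cdot x')(\|y\|\|y'\|-y\cdot y')\ge0.$$
The Sudakov-Fernique inequality, which permits a common deterministic term, lets us make this replacement in every block of $u^TGu$.

For a unit vector $u$ let $r_k=\|u^{(k)}\|$. Put $s_k=C_k/N_{k-1}$ and $\zeta_k^2=N_k(s_kr_{k-1}^2+s_{k+1}r_{k+1}^2)$. After the replacement, $2\beta u^{(k)}$ multiplies a Gaussian vector of norm $\zeta_k+o(1)$, uniformly in $r$. Since $\sum\zeta_k^2=\sum d_kr_k^2$, we obtain
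$$\mathbb E\lambda_{\min}\ge\min_{r\ge0,\ \|r\|=1}\sum_k(r_k-\beta\zeta_k)^2-o(1).$$
The minimum does not depend on $N$. If it vanished, the vector equal to $r_k^2/N_k$ on layer $k$ would be a nonnegative eigenvector of $S$ with eigenvalue $T^2$. This is impossible for $T>T_g$. Gaussian concentration now gives Eq. (21).

Each row of $J_\theta-G$ has norm $o(1)$, uniformly over rows. This follows from Eq. (19), because the entries of $e_k$, $G^{(k)}e_k$, and $G^{(k)T}e_{k-1}$ are $O(\sqrt{\log N/N})$. Chi-squared tail bounds for the rows of $G$ then give $A=I_N+\beta^2D-\beta J_\theta+o(1)$ in operator norm.

The matrix $I_N+\beta^2D-\beta J_\theta$ preserves the span of the $e_k$. On the orthogonal complement it is a compression of the matrix in Eq. (21). On the span it equals $\beta B(T)$, where
$$B(T)=\operatorname{diag}(T+d_k/T)-\Theta,$$
and $\Theta$ is tridiagonal with zero diagonal and off-diagonal entries $\theta_k$.

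Vectors in the span are delocalized. Thus $J_\theta$ is stable at $T>T_g$ exactly when $B(T)\succeq0$. If $B(T)\succ0$, the least eigenvalue of $A$ is bounded away from zero *without deleting any neurons*.

### 4.3 The possible transition temperatures

**Theorem 4.** *The following hold almost surely for networks of the form (19).*

*(a) For any $1\le\tau_1<\tau_2<\sqrt3$ there are an architecture with $L=5$ and gains $\theta$ such that $T_s=\tau_1T_g$ and $T_c=\tau_2T_g$. The transition is first order, and the least eigenvalue of $A$ at $T_c$ stays bounded away from zero.*

*(b) Suppose the widths are equal, $C_k=C$, and $L$ is odd. For every $\tau$ in the nonempty interval $(\sqrt{2C},\sqrt3\,T_g)$ there are gains with $T_s=\tau<T_c$.*

For part (a), we let one pair of layers produce a first-order transition and another pair produce the linear instability. Write $\tau=\tau_2$. Take widths in the ratio $n:1:1:n:n:n$ with an integer $n\ge3$, and
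$$C_1=\tau^2-g,\qquad C_2=g,\qquad C_3=(\tau^2-g)/n,\qquad C_4=C_5=1/n.$$
For $g\in[\tau^2/3,1]$, Eq. (1) gives $g\le T_g^2\le g+O(n^{-1/2})$. Fix a large $n$. By continuity we can choose $g\in(\tau^2/3,1]$ so that $T_g=1$. Note that $d_1=d_2=\tau^2$, $d_4=2/n$, and $d_5=1/n$.

Set $\theta_1=\theta_3=\theta_4=0$. Then $\phi$ is nonincreasing in $\mu_0^2$ and $\mu_3^2$, so we may take $\mu_0=\mu_3=0$. It then splits into a function of $(\mu_1,\mu_2)$ and a function of $(\mu_4,\mu_5)$.

Consider the first pair, with $\theta_2\ge0$. The inequalities $2\mu_1\mu_2\le\mu_1^2+\mu_2^2$ and $2\mu_1^2\mu_2^2\le\mu_1^4+\mu_2^4$ show that its maximum is attained at $\mu_1=\mu_2=\sqrt q$ for some $q\in[0,1]$. Its value there is
$$\alpha_1\beta q\,[\theta_2-\chi(T,q)],\qquad\chi(T,q)=\frac{\tau^2-gq/2}T+T\iota(q), \tag{22}$$
where $\iota(q)=2\mathcal I(\sqrt q)/q=1+q/6+\cdots\ge1$.

Choose $\theta_2=\min_q\chi(\tau,q)>0$. Since $\partial_q\chi(\tau,0)=\tau/6-g/(2\tau)<0$, the minimum is attained at some $q_*>0$, and $\theta_2<\chi(\tau,0)=2\tau$. Furthermore,
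$$\partial_T\chi=\iota(q)-(\tau^2-gq/2)/T^2$$
is nonnegative for $T\ge\tau$ and positive at $(\tau,q_*)$. The maximum of Eq. (22) is therefore zero for $T\ge\tau$, and at least $c(\tau-T)$ just below $\tau$. The corresponding block of $B(T)$ is nevertheless positive definite at every temperature, because $T+\tau^2/T\ge2\tau>\theta_2$.

For the second pair choose $\theta_5^2=(\tau_1+d_4/\tau_1)(\tau_1+d_5/\tau_1)$. Both $T+d_4/T$ and $T+d_5/T$ increase for $T\ge1$. This block of $B(T)$ is thus positive definite for $T>\tau_1$ and indefinite for $1<T<\tau_1$. Hence $T_s=\tau_1$.

The quadratic part of $\phi$ is $-\frac\beta2z^TB(T)z$ with $z_k=\sqrt{\alpha_k}\mu_k$. The higher-order part belonging to the second pair is at most $\alpha_4(\beta^2C_5/4-1/12)(\mu_4^4+\mu_5^4)\le0$. So this pair contributes zero to $\max\phi$ for $T\ge\tau_1$. By Eq. (20), $T_c=\tau_2$, and the limiting free energy has a kink there. Since $B(\tau_2)\succ0$, part (a) is proved.

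For part (b), we choose the gains so that the squared soft mode is the top eigenvector of $S$. This makes Eq. (16) an equality. Let
$$q_k=\sin\frac{(k+1)\pi}{L+2},\qquad y_k=(\tau+d_k/\tau)q_k,\qquad w_0=0,\quad w_{k+1}=y_k-w_k.$$
We have $y_k=y_{L-k}$ and $L$ is odd, so $w_{L+1}=0$ and $w_k=w_{L+1-k}$. The $y_k$ increase strictly up to $k=(L-1)/2$, so induction gives $0<w_k\le y_{k-1}$ for $1\le k\le(L+1)/2$. Hence $w_1,\dots,w_L$ are positive. With $\theta_k=w_k/\sqrt{q_{k-1}q_k}$,
$$z^TB(\tau)z=\sum_{k=1}^Lw_k\Big(\frac{z_{k-1}}{\sqrt{q_{k-1}}}-\frac{z_k}{\sqrt{q_k}}\Big)^2.$$
Thus $B(\tau)\succeq0$, with null vector $(\sqrt{q_k})$. Since $d_k\le2C<\tau^2$, the diagonal of $B(T)$ increases strictly for $T$ near or above $\tau$. This gives $T_s=\tau$.

At $T=\tau$ and $\mu_k=t\sqrt{q_k}$, the quadratic part of $\phi$ vanishes. Using $2C\sum q_{k-1}q_k=T_g^2\sum q_k^2$, we find
$$\phi=\frac{t^4}{12(L+1)}\Big(\frac{3T_g^2}{\tau^2}-1\Big)\sum_kq_k^2+O(t^6),$$
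which is positive for small $t$. So $\psi(\tau)>0$, and continuity gives $T_c>\tau$. ∎

### 4.4 The worst case for a given architecture

Finally, storing one pattern is the worst case for the linearized criterion in every architecture.

**Theorem 5.** *Almost surely, the following holds for every bulk-preserving $J$ with the same layered structure as $G$. If $J$ is ordered at $T>T_g$, then some $J_\theta$ is ordered at $T$ and is stable at every temperature above $T_g$ at which $J$ is stable.*

By Theorem 1, along a subsequence there are points $m$ with $\Phi(m)-\Phi(0)\ge cN$. Pass to a further subsequence on which $\|m^{(k)}\|/\sqrt{N_k}\to\mu_k$. Whenever $\mu_k=0$ we set $m^{(k)}=0$, at a cost $o(N)$. Passing to a subsequence once more, define
$$\theta_k=\lim\frac{m^{(k-1)T}J^{(k)}m^{(k)}}{\|m^{(k-1)}\|\,\|m^{(k)}\|},$$
with $\theta_k=0$ if $\mu_{k-1}\mu_k=0$. The function $q\mapsto\mathcal I(\sqrt q)$ is convex, so Jensen's inequality in each layer gives $\phi(\mu)\ge c$. By Eq. (20), $J_\theta$ is ordered at $T$.

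Suppose $J$ is stable at $T'$. For $z$ supported on the layers with $\mu_k>0$, let $v^{(k)}=z_k\sqrt N\,m^{(k)}/\|m^{(k)}\|$ on those layers and $v^{(k)}=0$ elsewhere. The entries of $v$ are bounded, and by Eq. (4), $v^TAv/N\to z^TB(T')z/T'$. Equation (13) shows that this limit is nonnegative. The other layers decouple in $B(T')$ and have positive diagonal entries. Hence $B(T')\succeq0$. ∎

The supremum of $T_c$ under an upper bound on $T_s$ is thus given by a finite-dimensional optimization of Eq. (20). For two equal layers with $C=1$, the condition $T_s=T_g$ means $|\theta_1|\le2$. Evaluating Eq. (20) numerically at $\theta_1=2$ gives $T_c\approx1.28\,T_g$, in a network with no linear instability above $T_g$.

## 5 Conclusion

We have studied the Ising model of a wide NN of fixed depth after any bulk-preserving update of its Gaussian initial weights. The TAP formula gives its free energy for all $T\ge T_g$, however strongly the update is correlated with the initialization. Once localized modes are discounted, the linearized TAP equations give a lower bound on the melting temperature, and the bound is exact when it reaches $\sqrt3\,T_g$. This justifies the method of Ref. [3] in that range, in the limit of large width. Below the threshold, a network can order through a first-order transition while the paramagnet is strictly stable. Theorems 2 and 4 determine which unequal pairs $(T_s/T_g,T_c/T_g)$ occur, apart from the boundary $T_c=\sqrt3\,T_g$.

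Our results are asymptotic and do not describe the phases below $T_g$. They also exclude updates with $\|\Delta\|_F^2$ of order $N$, which can deform the bulk of the spectrum. The first-order examples use an associative-memory loss, and we do not know whether backpropagation on a classification task produces such a transition. Equation (15) suggests a simple experiment: record the sign of $Q(u)$ for the soft mode $u$ while $T_s<\sqrt3\,T_g$. A negative sign for a delocalized mode would indicate that the network orders before its spectrum shows an instability.
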